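# Optimal Gaussian Features Hide Their Classes from Linear Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

LeJEPA pushes embeddings toward an isotropic Gaussian, on the grounds that this distribution is best for downstream probes. Das and Chaudhari observed that this target conflicts with the alignment term. We prove that the conflict can destroy linear probing altogether, even when augmentations never mix the classes.

Our first result determines the best alignment loss of a Gaussian encoder in a content–style model, with and without linear separability. It holds for every number of classes $K$ and dimension $d$, with error $O(d^{-1/2})$. Linear separability has a price until $K$ reaches an explicit threshold, which is typically exponential in $d$. Our second result shows that, for fixed $K$ and large $d$, linear probes are at chance on every near-optimal encoder, while a quadratic probe is nearly perfect. Our third result gives a weaker obstruction for every data distribution. Our fourth result treats the training losses at finite weight and batch size. On two classes of unequal ambiguity, the global minimizers of LeJEPA are two concentric spheres, with linear accuracy near one half. On the same data, the polar regularizer of Das and Chaudhari gives linear accuracy tending to one.

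## 1. Introduction

Joint-embedding methods train an encoder $f$ to give similar embeddings to the views $x^1,\dots,x^V$ of an image. With $m=V^{-1}\sum_v f(x^v)$, the alignment loss is
$$\mathcal A(f)=\mathbb E\,|f(x^1)-m|^2 .$$
LeJEPA [2] prevents collapse by pushing the law of $u=f(x)\in\mathbb R^d$ toward $\gamma=N(0,I_d)$. Its expected loss is
$$\frac{\mathcal A(f)}d+\lambda b\;\mathbb E\,\big|\varphi_a(\xi)-e^{-\xi^2/2}\big|^2 .\tag{1}$$
The second term is SIGReg with a Gaussian window. Here $a$ is a uniform unit vector, $\xi\sim N(0,1)$, and $\varphi_a$ is the empirical characteristic function of $a^\top u$ over one view of each of $b$ independent images.

Two theorems support this design. The isotropic Gaussian minimizes a worst-case probing bias [2]. When the data come from one Gaussian latent model, the best-aligned Gaussian encoder recovers the latents up to a rotation [3].

Das and Chaudhari [1] argue that the target is nevertheless too strict. Alignment prefers small magnitudes for ambiguous images, but under $\gamma$ the magnitude $|u|$ is independent of the direction $\hat u=u/|u|$. Their objective PolarReg-naive constrains only the two marginals:
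$$\frac{\mathcal A(f)}d+\lambda_\rho\,\mathbb E\,\ell_\rho+\lambda_{\hat u}\,\mathbb E\,\ell_{\hat u}.\tag{2}$$
The term $\ell_\rho$ is the mean squared gap between the $bV$ sorted magnitudes and the midpoint quantiles of $\chi_d$. The term $\ell_{\hat u}$ does the same for the inner products $\langle\hat m_i,\hat m_j\rangle$, $i<j$, against their law for uniform directions. This improves accuracy in their experiments. Their analysis leaves open whether the Gaussian target itself costs accuracy, and how much.

We show that it can cost all of it. A Gaussian encoder must divide $\gamma$ among the classes. Giving the classes different means lowers $\mathcal A$ by $O(\log K)$. The encoder can instead stretch each class slightly along its stable factors, shrink it along its unstable ones, and rotate the classes so that the distortions cancel in the mixture. This lowers $\mathcal A$ by order $\sqrt{d\log K}$. The label is therefore stored in the class covariances, where a linear probe cannot read it.

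**First, we compute the price of linear separability and the number of classes at which it vanishes (Theorem 1).** It is the difference between two water-filling problems.

**Second, with few classes, every near-optimal Gaussian encoder puts linear probes at chance (Theorem 2).** The same holds for any probe that reads $o(d)$ linear features.

**Third, for any data distribution, an optimal Gaussian encoder can be linearly separable only if it is almost equally invariant in most directions (Theorem 3).**

**Fourth, we separate the losses (1) and (2) at fixed weights and batch size (Theorems 4 and 5).** The failure of (1) is caused by the part of SIGReg that penalizes dependence between magnitude and direction.

Section A discusses related work, and Section B contains the proofs.

## 2. Methods

### 2.1 The alignment term does not see where the classes are placed

An image has a label $y$, uniform on $\{1,\dots,K\}$ with $K\ge2$. Its $V\ge2$ views are independent and identically distributed given the image, and each view determines $y$. An *encoder* is any square-integrable map from views to $\mathbb R^d$. It is *Gaussian* if $u\sim\gamma$. Let $\mathcal A^*$ be the infimum of $\mathcal A$ over Gaussian encoders. A Gaussian encoder is *$\varepsilon$-optimal* if $\mathcal A(f)\le\mathcal A^*+\varepsilon$.

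A linear probe predicts the first index that maximizes $K$ affine functions of $u$. We write $\operatorname{acc}(f)$ for the supremum of the accuracies of such probes.

Let $T\phi(x)=\mathbb E[\phi(x^2)\mid x^1=x]$ and $L=(1-1/V)(I-T)$. Then $0\preceq L\preceq I$ and $\mathcal A(f)=\sum_j\langle f_j,Lf_j\rangle$. In particular,
$$\sqrt{\mathcal A(f+h)}\le\sqrt{\mathcal A(f)}+\sqrt{\mathbb E|h|^2}.\tag{3}$$
Since views keep their label, $\mathcal A$ is the average of the class losses $\mathcal A_y$. It does not change when each class is rotated and translated separately.

### 2.2 A content–style model

Except in Theorem 3, an image is a pair $(y,\zeta)$ and a view is a pair $(y,z)$. The style $\zeta\in\mathbb R^d$ is independent of $y$. Encoders are unrestricted, so an injective rendering of the view would change nothing.

**Gaussian style.** Here $\zeta\sim\gamma$ and $z_j=\sqrt{r_{y,j}}\,\zeta_j+\sqrt{1-r_{y,j}}\,n_j$, with fresh noise $n\sim\gamma$ for each view. We assume $1>r_{y,1}\ge\dots\ge r_{y,d}\ge r_{y,1}^2>0$. Each class is the Gaussian world of [3], with unequal correlations allowed.

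**Spherical style.** Here $\zeta$ is uniform on the sphere of radius $\sqrt d$, and $z=\sqrt{r_y}\,\zeta+\sqrt{1-r_y}\,n$. The noise $n$ is uniform on the part of that sphere orthogonal to $\zeta$. We set $r_{y,j}=r_y\in(0,1)$.

In both models, on class $y$,
$$Lz_j=D_{y,j}z_j,\qquad D_{y,j}=(1-1/V)(1-r_{y,j}).$$
We call $D_{y,1}\le\dots\le D_{y,d}$ the *view disagreements* of the class. Class indicators have disagreement zero. So if only the mean and covariance of $u$ are constrained, and $K\le d+1$, every optimal encoder has linear accuracy one [4, 5].

## 3. Results

### 3.1 Linear separability has an exact price

Suppose that all classes have the same disagreements $D_1\le\dots\le D_d$. Define
$$\Phi(R)=\min\Big\{\sum_jD_jc_j:\ -\tfrac12\sum_j\log c_j\le R,\ \ \sum_jc_j\le d\Big\},$$
$$\Psi(R)=\min\Big\{\sum_jD_jc_j:\ -\tfrac12\sum_j\log c_j\le R,\ \ \max_jc_j\le1\Big\}.$$
The variables $c_j>0$ are the variances within a class. The second problem is reverse water-filling [17]. The first also allows a class to expand along its stable factors.

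**Theorem 1 (The price of linear separability).** *Take Gaussian style with $D_{y,j}=D_j$. Put $R=\log K$ and $\kappa=1/D_1$. There is an absolute constant $C$ such that, for all $K$ and $d$:*

*(a) $\Phi(R)\le\mathcal A^*\le\Phi(R)+C\kappa\sqrt d$.*

*(b) Every Gaussian encoder with $\operatorname{acc}(f)=\alpha$ satisfies*
$$\mathcal A(f)\ge\alpha\,\Psi(R)+(1-\alpha)\,\Phi(R)-C\sqrt d .$$

*(c) Some Gaussian encoder has $\operatorname{acc}(f)=1$ and $\mathcal A(f)\le\Psi(R)+C\kappa\sqrt d$.*

*(d) $\Psi(R)>\Phi(R)$ if and only if $K<K^*:=\prod_j(D_j/D_1)^{1/2}$.*

*(e) Let $\sigma=d^{-1}\min_t\sum_j|D_j-t|$. If $R\le\sigma^2d/16$, then $\Psi(R)-\Phi(R)\ge\frac12\sigma\sqrt{dR}$, and every $\varepsilon$-optimal encoder has*
$$\operatorname{acc}(f)\le\frac{C(\kappa+\varepsilon/\sqrt d)}{\sigma\sqrt{\log K}} .$$

Fix $\sigma>0$ and $\kappa$. If $K$ is a small exponential in $d$, any constant linear accuracy requires the alignment loss to exceed its optimum by a constant fraction. Once $K\ge K^*$, perfect accuracy is free up to the error term.

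### 3.2 With few classes, linear probes are at chance

For fixed $K$ the gap in Theorem 1 has the same order as the error, so a finer argument is needed. It also allows the classes to differ. Put
$$s=\min_{y\ne y'}\Big(\sum_j(D_{y,j}-D_{y',d+1-j})^2\Big)^{1/2}.$$
This is of order $\sqrt d$ unless two classes have nearly constant disagreements with nearly the same constant.

**Theorem 2 (The label is present but hidden).** *Take Gaussian style with $s>0$, and let $f$ be $\varepsilon$-optimal. There is a constant $C_K$, depending only on $K$, such that the following hold with $\eta=C_K\sqrt{(1+\varepsilon)/s}$.*

*(a) A classifier with quadratic scores predicts $y$ from $u$ with error at most $\eta$.*

*(b) Every measurable function of $k$ linear functionals of $u$ has accuracy at most*
$$\frac1K+\eta+C_K\Big(\frac k{s^2}\Big)^{1/3}.$$

*(c) If $D_{y,j}$ does not depend on $j$, the classifier in (a) uses only $|u|$. Every function of $\hat u$ then has accuracy at most $1/K+\eta$.*

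Suppose $s\asymp\sqrt d$ and $\varepsilon=o(\sqrt d)$. Then linear probes are at chance, and so is every network whose first layer has width $o(d)$. Part (c) takes the observation of [1] to its conclusion. Alignment sorts the classes by magnitude, and independence then removes the label from the direction.

### 3.3 An obstruction remains for every data distribution

Let $B_{ij}=\langle f_i,Lf_j\rangle$. This matrix is the covariance of $f(x^1)-m$, and can be measured without labels. Its eigenvalues $\beta_j$ are the disagreements of the embedding along its principal axes. Put $\sigma(f)=d^{-1}\min_t\sum_j|\beta_j-t|$.

**Theorem 3 (Arbitrary data).** *Take any data as in Section 2.1 with $K=2$. Let $f$ be $\varepsilon$-optimal, and let $P$ be an orthogonal projection of rank $k$. The conditional entropy of the label, in nats, satisfies*
$$\sqrt{H(y\mid Pu)}\ \ge\ \frac{\sigma(f)^2}{32}-\frac{12+3k+\varepsilon}{4\sqrt d}.$$

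Take $k=1$ and apply Fano's inequality. If $\sigma(f)$ is bounded below and $\varepsilon=o(\sqrt d)$, the error of linear probes stays bounded away from zero as $d$ grows. The constant is small, and we do not claim chance accuracy in this generality.

### 3.4 SIGReg fails on data where PolarReg-naive succeeds

SIGReg enforces its target only weakly [1], so one might hope that the loss (1) avoids these failures. It does not always do so.

**Theorem 4 (Exact minimizers of LeJEPA).** *Take spherical style with $K=2$, and fix $V$ and $r_1>r_2$. For every $\eta>0$ there is $\Gamma$ with the following property. If $\Gamma/b\le\lambda\le b/\Gamma$ and $d$ is sufficiently large given $\lambda$ and $b$, the global minimizers of (1) are exactly*
$$f(y,z)=\rho_yQ_yz,\qquad Q_1,Q_2\in O(d),$$
*for some radii $1-\eta<\rho_2<\rho_1<1+\eta$. All of them have $\operatorname{acc}(f)\le\frac12+\eta$.*

The condition holds for any fixed $\lambda>0$ once the batch is large. The number of slices plays no role.

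**Theorem 5 (PolarReg-naive separates the classes).** *Take either style. Suppose that $r_{y,j}\to r_y\in(0,1)$ as $d\to\infty$, for each fixed $j$. Fix $K$, $V$, $b\ge2$, $\lambda_{\hat u}>0$ and $\eta_\rho>0$, and set $\lambda_\rho=\eta_\rho/d$. If the encoders $f_d$ are within $o(1)$ of the infimum of (2), then $\operatorname{acc}(f_d)\to1$.*

The scaling of $\lambda_\rho$ is the one derived in [1, Proposition B.3]. When $m=0$, we let $\hat m$ be any fixed unit vector. Theorem 5 covers the data of Theorem 4.

**Remark (The angular penalty must stay soft).** Parts (a), (b) and (e) of Theorem 1 persist, with $O(\sqrt d)$ more error and for probes without bias, under two other exact targets. One is the pair of polar marginals with arbitrary dependence. The other is the uniform law on the sphere of radius $\sqrt d$ [11]. Section B.2 gives the argument.

**Scope.** All results concern population optima over unrestricted encoders, and probes applied to the regularized embedding. They say nothing about training dynamics or about backbone features before the projector.

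---

# Supplementary Material

## A. Related work

Spectral and covariance-based objectives learn the most stable functions of the data, which gives linear probing guarantees when augmentations preserve the label [4, 5]. Klindt et al. [3] prove linear identifiability under the Gaussian constraint, in a model where the spectral solution is already Gaussian. We add a discrete label to their model, in the spirit of [13], and the two solutions then separate. The tendency of ambiguous images to receive small magnitudes is due to Das and Chaudhari [1, Proposition B.2].

Several works find other costs of distribution matching. Xu [6] proves that Gaussian regularization can force every minimizer to retain nuisance variables, and reports empirical gaps between linear and nonlinear readouts. An entropy lower bound on the alignment of Gaussian encoders appears in [10], and our bound $\mathcal A^*\ge\Phi$ is of that kind. Uniform cluster priors can hurt on imbalanced data [9]. The constructions of [7, 8] exhibit particular well-aligned encoders that are useless for a task. In our results the classes are balanced, the failure holds for every optimum, and whitening succeeds whenever $K\le d+1$. We know of no earlier theorem of this type.

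Our constructions use Wyner's soft covering idea [18]. Giving each class its own rotation resembles adaptive transform coding [20]. The kernel form of SIGReg is from [12].

## B. Proofs

### B.1 Spectral and transport estimates

We use four standard facts.

- **Talagrand's inequality** [14]. We have $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$. For $N(m,\Sigma)$ in place of $\gamma$, the constant is $2\|\Sigma\|_{\rm op}$.
- **Convex cells** [15]. If $S$ is convex with positive measure, $\gamma(\cdot\mid S)$ is a 1-Lipschitz image of $\gamma$. So it satisfies Talagrand's inequality with constant 2, and its covariance is at most $I$.
- **Transport maps** [16]. If the source has a density, $W_2$ is attained by a map.
- **Balanced assignment** (Kantorovich duality [16]). Let $q_1,\dots,q_K\in L^1(\gamma)$ have atomless pairwise differences. There are constants $a_y$ for which $\arg\min_y(q_y(u)-a_y)$ is uniform. This rule minimizes $\mathbb E\,q_y(u)$ over couplings of $\gamma$ with a uniform label.

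**The spectrum of $T$.** For Gaussian style, Hermite polynomials are eigenfunctions of $T$. Those of degree at least two have eigenvalue at most $r_{y,1}^2$. For spherical style, harmonics of degree $k$ have eigenvalue $P_k(\sqrt{r_y})^2$. By Laplace's formula, $P_k(x)=\mathbb E(x+i\sqrt{1-x^2}\,a_1)^k$ with $a$ uniform on $S^{d-2}$. Hence $|P_k(x)|\le x^2+1/(d-1)$ for $k\ge2$.

Write $f=\bar f_y+M_yz+h_y$ on class $y$, with $h_y$ orthogonal to the affine functions. In the settings of Theorems 4 and 5, it follows that for some $g>0$ and all large $d$,
$$\mathcal A_y(f)\ge D_{y,1}\big(\mathbb E_y|f|^2-|\bar f_y|^2\big)+g\,\mathbb E_y|h_y|^2 .\tag{4}$$

Let $\mathbf D_y=\operatorname{diag}(D_{y,j})$. For a law $\mu$ whose covariance has eigenvalues $c_1\ge\dots\ge c_d$, put
$$e_y(\mu)=\min_{Q\in O(d),\,m\in\mathbb R^d}\int|\mathbf D_y^{1/2}Q(u-m)|^2\,d\mu=\sum_jD_{y,j}c_j .$$
The first expression shows that $e_y$ is concave in $\mu$, and that $\sqrt{e_y}$ is 1-Lipschitz in $W_2$.

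**Lemma B.1.** *Take Gaussian style, and let $\mu_y$ be the law of $f$ on class $y$.*

*(a) $\mathcal A_y(f)\ge e_y(\mu_y)$.*

*(b) If $f=m+\operatorname{diag}(a)z+h$ on class $y$, with $h$ arbitrary, then $\mathcal A_y(f)\le\mathbb E_y|\mathbf D_y^{1/2}(f-m)|^2+\mathbb E_y|h|^2$.*

*Proof.* (a) Center and rotate $f$ so that its nonzero coordinates are $\sqrt{c_j}\phi_j$, with $\phi_j$ orthonormal. On centered functions, the $d$ smallest eigenvalues of $L$ are the $D_{y,j}$. Ky Fan's principle [19] gives $\sum_{j\le k}\langle\phi_j,L\phi_j\rangle\ge\sum_{j\le k}D_{y,j}$. Multiply by $c_k-c_{k+1}\ge0$, where $c_{d+1}=0$, and sum.

(b) The operator $L-D_{y,j}$ annihilates $z_j$. So its quadratic form takes the same value at $f_j-m_j$ and at $h_j$. This value is at most $\mathbb E_yh_j^2$. ∎

**Lemma B.2 (Soft covering).** *Let $\nu$ be a random probability measure with $\mathbb E\nu\le2\gamma$ and $\mathbb E\|d\nu/d\gamma\|_\infty\le2K$. The average $\bar\nu$ of $K$ independent copies satisfies $\mathbb E\,W_2^2(\bar\nu,\gamma)\le2\log4$.*

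*Proof.* Let $G$ and $\bar G$ be the densities of $\nu$ and $\bar\nu$. Then
$$\mathbb E\int\bar G^2d\gamma\le\int(\mathbb EG)^2d\gamma+\frac1K\,\mathbb E\int G^2d\gamma\le4 .$$
Jensen's inequality gives $\mathrm{KL}(\bar\nu\|\gamma)\le\log\int\bar G^2d\gamma$. Apply Talagrand's inequality and take expectations. ∎

### B.2 Proof of Theorem 1

All classes have the same disagreements, so we write $e$ and $\mathbf D$.

**The two problems have explicit solutions.** For $R>0$, each problem has a unique minimizer, by strict convexity in the variables $\log c_j$. The KKT conditions give $c_j=\theta/(D_j+\theta')$ for $\Phi$, with $\theta'\ge0$, and $c_j=\min(1,\theta/D_j)$ for $\Psi$. In both cases $\theta>0$, so the logarithmic constraint is an equality.

The values agree exactly when the minimizer for $\Phi$ has $\max_jc_j\le1$. This fails if $\theta'>0$, because then $\sum_j c_j=d$ and $c$ is not constant. If $\theta'=0$, it means $\theta\le D_1$, which is equivalent to $K\ge K^*$. Conversely, if $K\ge K^*$, the vector $c_j=\theta/D_j$ with $\frac12\sum_j\log(D_j/\theta)=R$ solves both problems. This proves (d).

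**The values change slowly with $R$.** For $0\le x<t$,
$$\Phi(x)-\Phi(t)\le4\sqrt d\,(\sqrt t-\sqrt x),\qquad\Psi(x)-\Psi(t)\le2(t-x).\tag{5}$$
Indeed, a vector feasible for $\Phi(t)$ has $\sum_j(1-c_j)_+^2\le2\sum_j(c_j-1-\log c_j)\le4t$. Since $\Phi(0)=\sum_jD_j$, this gives $\Phi(0)-\Phi(t)\le2\sqrt{dt}$. Convexity then gives $-\Phi'(t)\le2\sqrt{d/t}$, and we integrate. For $\Psi$, replace $c_j$ by $c_j^{x/t}$ and use $c^{x/t}-c\le(1-x/t)\log(1/c)$.

**Entropy bounds the loss from below.** Take laws $\nu_y$ and probability weights $\omega_y$ with $\sum\omega_y\mathrm{KL}(\nu_y\|\gamma)\le t$. Put $\Delta=\sum\omega_y\int|u|^2d\nu_y-d$. Let $c$ be the $\omega$-average of their ordered covariance spectra, so that $\sum\omega_ye(\nu_y)=\sum_jD_jc_j$. The Gaussian maximum entropy bound and concavity of the logarithm give
$$-\tfrac12\sum_j\log c_j\le t-\Delta/2,\qquad\sum_jc_j\le d+\Delta .$$
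So $c/(1+\Delta/d)$ is feasible for $\Phi(t)$. Since $\Phi\le d$,
$$\sum\omega_ye(\nu_y)\ge\Phi(t)-|\Delta|.\tag{6}$$
If all the covariances are at most $I$, then $c$ is feasible for $\Psi(t+|\Delta|/2)$. In that case (5) gives
$$\sum\omega_ye(\nu_y)\ge\Psi(t)-|\Delta|.\tag{7}$$
The class laws of a Gaussian encoder satisfy $\mu_y\le K\gamma$ and $\Delta=0$. Lemma B.1(a) and (6) give the lower bound in (a).

**Correctly classified points pay the larger price.** Fix a linear probe with accuracy $\alpha$. Its cells $S_y$ are convex. Split each class into its correctly and wrongly classified parts. By concavity of $e$, the loss $\mathcal A(f)$ is at least the probability-weighted sum of $e$ over these parts. Parts of probability zero are omitted.

Give the wrong parts their conditional weights $\omega_y$. The law of part $y$ is at most $\gamma/((1-\alpha)\omega_y)$. So (6) applies with $t=R+\log\frac1{1-\alpha}$. Also $|\Delta|\le\sqrt{2d}/(1-\alpha)$, because $\mathbb E\big||u|^2-d\big|\le\sqrt{2d}$. By (5), the wrong parts contribute at least $(1-\alpha)\Phi(R)-C\sqrt d$.

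Now let $\nu_y$ and $\omega_y$ be the laws and conditional weights of the correct parts. Put $\gamma_y=\gamma(\cdot\mid S_y)$. Since $\gamma(S_y)\ge\alpha\omega_y$, inequality (7) applies to the $\gamma_y$, with $t=R+\log\frac1\alpha$ and $|\Delta|\le\sqrt{2d}/\alpha$. Thus
$$\sum\omega_ye(\gamma_y)\ge\Psi(R)-2\log\tfrac1\alpha-\sqrt{2d}/\alpha .$$
Moreover $\nu_y\le\frac{\gamma(S_y)}{\alpha\omega_y}\gamma_y$. Talagrand's inequality on the cells and Jensen's inequality give
$$\sum\omega_yW_2^2(\nu_y,\gamma_y)\le2\sum\omega_y\log\frac{\gamma(S_y)}{\alpha\omega_y}\le2\log\frac1\alpha .$$
Since $e(\gamma_y)\le d$, we have $e(\nu_y)\ge e(\gamma_y)-2\sqrt d\,W_2(\nu_y,\gamma_y)$. After multiplying by $\alpha$, the correct parts contribute at least $\alpha\Psi(R)-C\sqrt d$. This proves (b).

**Randomly rotated classes attain $\Phi$.** Put $R'=(\sqrt R-\sqrt\kappa)_+^2$. By (5), $\Phi(R')\le\Phi(R)+4\sqrt{\kappa d}$. If $R'=0$, take $f=z$. Otherwise let $c$ be optimal for $\Phi(R')$. Its explicit form gives $\max_jc_j\le\kappa\min_jc_j\le\kappa$. Let $\Sigma=\operatorname{diag}(c)$ and $\nu_0=N(m,\Sigma)$, where $|m|^2=d-\sum_jc_j$.

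Under $\nu_0$, the function $\iota=\log(d\nu_0/d\gamma)$ has mean $R'$. Its variance is
$$m^\top\Sigma m+\tfrac12\sum_j(c_j-1)^2\le\kappa\Big(|m|^2+\sum_j(c_j-1-\log c_j)\Big)=2\kappa R' .$$
As $R'+2\sqrt{\kappa R'}\le R$, Chebyshev's inequality gives $\nu_0(\iota\le R)\ge\frac12$. Let $\nu_1=\nu_0(\cdot\mid\iota\le R)$. Then $\nu_1\le2K\gamma$ and $W_2^2(\nu_0,\nu_1)\le2\kappa\log2$.

Obtain $\nu_2$ from $\nu_1$ by replacing the magnitude with an independent $\chi_d$ variable. Then $\nu_2\le2K\gamma$ too. Under $\nu_0$, the variable $|u|^2$ has mean $d$ and variance at most $4\kappa d$. Using $(|u|-\sqrt d)^2\le(|u|^2-d)^2/d$, we get $W_2(\nu_1,\nu_2)\le\sqrt{8\kappa}+\sqrt2$.

A Haar rotation of $\nu_2$ has expectation $\gamma$. By Lemma B.2, there are rotations $Q_y$ such that the law of $w=Q_y(m+\Sigma^{1/2}z)$ is within $C\sqrt\kappa$ of $\gamma$ in $W_2$. This encoder has a density, and $\mathcal A(w)=\Phi(R')\le d$. Compose it with the transport map to $\gamma$ and apply (3). This finishes (a).

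**A balanced quantizer attains $\Psi$.** Suppose first that $R\le2\sqrt d$. Map $z_d$ to the $y$-th of $K$ equiprobable Gaussian intervals by a quantile transform, and keep the other coordinates. The loss is at most $\Psi(0)+1$, which suffices by (5).

Otherwise put $R'=R-2\sqrt d$, and let $c_j=\min(1,\theta/D_j)$ be optimal for $\Psi(R')$. Set $f_j=z_j$ wherever $c_j=1$. For the rest of this step we work on the remaining $n$ coordinates, where $\Sigma=\operatorname{diag}(c)=\theta\mathbf D^{-1}$ and $\theta n\le d$.

If $m\sim N(0,I-\Sigma)$, then $u=m+\Sigma^{1/2}z$ is standard Gaussian. The log density of $N(m,\Sigma)$ with respect to $\gamma$ is $\iota=R'+\frac12|u|^2-\frac12|z|^2$. It has mean $R'$ and variance at most $2d$. So $p(m)=\mathbb P(\iota\le R\mid m)$ has mean at least $\frac12$.

Draw $m$ from its law reweighted by $p(m)$, and let $\nu$ be $N(m,\Sigma)$ conditioned on $\iota\le R$. Under this law $\mathbb E[1/p]\le2$. Hence $\nu$ satisfies the assumptions of Lemma B.2, and $\mathbb E\,W_2^2(\nu,N(m,\Sigma))\le2\log2$. We obtain distinct centers $m_y$ with
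$$W_2\Big(\frac1K\sum_yN(m_y,\Sigma),\ \gamma\Big)\le3 .$$

Apply balanced assignment to the costs $|\mathbf D^{1/2}(u-m_y)|^2$. These share their quadratic part, so the resulting cells are those of a linear probe. Let $\gamma_y$ be $\gamma$ conditioned on cell $y$. By optimality of the assignment,
$$\delta:=\frac1K\sum_y\int|\mathbf D^{1/2}(u-m_y)|^2d\gamma_y\le(\sqrt{\theta n}+3)^2\le\theta n+15\sqrt d .$$
Computing with the densities gives
$$\frac1K\sum_y\mathrm{KL}\big(\gamma_y\,\|\,N(m_y,\Sigma)\big)=R-R'+\frac{\delta-\theta n}{2\theta}.$$
Since $\|\Sigma\|_{\rm op}\le\min(1,\kappa\theta)$, the average of $W_2^2(\gamma_y,N(m_y,\Sigma))$ is at most $19\kappa\sqrt d$.

On class $y$, let $f$ be $m_y+\Sigma^{1/2}z$ followed by the transport map to $\gamma_y$. The full encoder is Gaussian and has linear accuracy one. Lemma B.1(b) gives $\mathcal A(f)\le\Psi(R')+34\kappa\sqrt d$. With (5), this proves (c).

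**The gap is of order $\sqrt{dR}$.** Let $\tau^2=1-e^{-4R/d}$, which is at least $2R/d$ in the range of (e). Set $c_j=1+\tau$ on the first $\lfloor d/2\rfloor$ coordinates and $c_j=1-\tau$ on the last $\lfloor d/2\rfloor$. Set any middle coordinate to one. This gives $\Phi(R)\le\Phi(0)-\sigma\sqrt{2dR}$. By (5), $\Psi(R)\ge\Phi(0)-2R\ge\Phi(0)-\frac12\sigma\sqrt{dR}$. Subtracting gives the gap in (e), and parts (a) and (b) give the accuracy bound. ∎

**The remark on other targets.** The lower bounds on the average of $e(\mu_y)$ used only the joint law of $(y,u)$. Under either target in the remark, replace $|u|$ by an independent $\chi_d$ variable. The result is Gaussian and lies within $2\sqrt2$ of $u$ in $L^2$. The average of $e(\mu_y)$ changes by $O(\sqrt d)$, and a probe without bias makes the same predictions. For the upper bound, use the Gaussian encoder above, normalized if necessary, and apply (3).

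### B.3 Proof of Theorem 2

We may assume that $s/(1+\varepsilon)$ exceeds a large constant depending on $K$, since otherwise the claims hold with $\eta\ge1$. For symmetric $B$, write $q_B(u)=u^\top Bu-\operatorname{tr}B$. Its norm in $L^2(\gamma)$ is $\sqrt2\|B\|_F$.

**Quadratic forms are spread out.** Suppose $0<\|B\|_{\rm op}\le\frac12\|B\|_F$, and let $\beta_j$ be the eigenvalues of $B$. By concavity of the logarithm, the characteristic function of $q_B$ has modulus
$$\prod_j(1+4t^2\beta_j^2)^{-1/4}\le(1+t^2\|B\|_F^2)^{-1}.$$
Fourier inversion bounds the density by $1/(2\|B\|_F)$. So for all $a\in\mathbb R$ and $t>0$,
$$\mathbb P(|q_B-a|\le t)\le t/\|B\|_F.\tag{8}$$

**Choosing an encoder is nearly an assignment problem.** A *plan* consists of matrices $B_y=Q_y^\top\mathbf D_yQ_y$, with $Q_y$ orthogonal, and a coupling of $u\sim\gamma$ with a uniform label. Its cost is $\mathbb E\,u^\top B_yu$. Its class laws satisfy $\mu_y\le K\gamma$, so $W_2^2(\mu_y,\gamma)\le2\log K$.

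Given a plan, transport $z$ to $Q_y\mu_y$ and apply $Q_y^\top$. By Lemma B.1(b), this Gaussian encoder has loss at most the cost plus $2\log K$.

Conversely, take the coupling defined by $f$, and rotations that attain $e_y(\mu_y)$. Each class mean has squared norm at most $2\log K$. By Lemma B.1(a), this plan costs at most $\mathcal A(f)+2\log K$. It is therefore within $\varepsilon'=\varepsilon+4\log K$ of optimal. We fix this plan.

**Different classes receive very different matrices.** Consider classes 1 and 2, and put $\varsigma^2=\frac14\sum_j(D_{1,j}-D_{1,d+1-j})^2$. Suppose that $\varsigma\ge1$. In the eigenbasis of $B_1$, rotate every plane $(j,d+1-j)$ by the angle $\phi/2$. This changes $B_1$ by
$$\Delta=E\sin\phi-F(1-\cos\phi),$$
where $E$ and $F$ are fixed traceless matrices of Frobenius norm $\varsigma$. We have $\|\Delta\|_F=2\varsigma|\sin(\phi/2)|$ and $\|\Delta\|_{\rm op}\le|\sin(\phi/2)|$, so (8) applies to $\Delta$.

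Let $G$ be the event $y\in\{1,2\}$. Within $G$, give label 1 to the points where $q_\Delta$ is below its conditional median $a$, and label 2 to the others. Together with the rotation, this changes the cost by at most
$$\tfrac12\mathbb E[q_\Delta;G]-\tfrac12\mathbb E[|q_\Delta-a|;G]+\sqrt2\,\|B_1-B_2\|_F .$$
Take $|\phi|=1/(4K^2)$, with the sign that makes $\sin\phi\,\mathbb E[q_E;G]\le0$. The first term is then at most $\phi^2\varsigma/2$. Since $\mathbb P(G)=2/K$, inequality (8) with $t=\|\Delta\|_F/K$ gives
$$\mathbb E[|q_\Delta-a|;G]\ge\|\Delta\|_F/K^2\ge|\phi|\varsigma/(2K^2).$$
The change in cost is at least $-\varepsilon'$. Allowing also for $\varsigma<1$, we conclude that
$$\varsigma\le1+32K^4\big(\varepsilon'+\sqrt2\,\|B_1-B_2\|_F\big).$$
The Hoffman–Wielandt inequality [19] bounds the distance between ordered spectra by the Frobenius distance, so $s\le2\varsigma+\|B_1-B_2\|_F$. Hence $\|B_y-B_{y'}\|_F\ge s/C_K\ge2$ for every pair of distinct classes. These differences have operator norm at most one, so (8) applies to them.

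**A quadratic rule recovers the label.** By balanced assignment, choose scores $u^\top B_yu-a_y$ whose minimizer $\hat y(u)$ is uniform. By (8), the probability that two scores are within $t$ of each other is at most $C_Kt/s$. The score of the true label exceeds the smallest score by at most $\varepsilon'$ on average. Therefore
$$\mathbb P(y\ne\hat y)\le\varepsilon'/t+C_Kt/s .$$
Taking $t=\sqrt{\varepsilon's}$ proves (a).

**The rule survives resampling any $k$ coordinates.** Let $P$ project onto the span of the $k$ functionals. Obtain $u'$ from $u$ by replacing $Pu$ with an independent copy. The mean squared change in score $y$ is
$$4\|PB_yP\|_F^2+8\|PB_y(I-P)\|_F^2\le8k .$$
So $\mathbb P(\hat y(u)\ne\hat y(u'))\le C_K(t/s+k/t^2)$. Choose $t=(ks)^{1/3}$. The label $\hat y(u')$ is uniform and independent of $Pu$, so any function of $Pu$ matches it with probability at most $1/K$. This proves (b).

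In case (c), each $B_y$ is a multiple of the identity. Then $\hat y$ is a function of $|u|$, and is independent of $\hat u$. ∎

### B.4 Proof of Theorem 3

Use labels $y=\pm1$. Enlarging $P$ can only decrease the conditional entropy. So, after increasing $k$ by at most one, we may assume that $n=d-k$ is even. We may also assume $n\ge2$, since otherwise the claim is trivial. Put $H=H(y\mid Pu)$, and let $v\in\mathbb R^n$ be the component of $u$ orthogonal to the range of $P$.

**If $Pu$ predicts the label, both classes are nearly Gaussian in $v$.** Since $v$ and $Pu$ are independent, $I(y;v)\le I(y;v\mid Pu)\le H$. By Talagrand's inequality, the class laws of $v$ have average squared $W_2$ distance at most $2H$ from $N(0,I_n)$.

**Stretching the classes in opposite ways lowers the loss.** Let $B_y'$ be the alignment matrix of $v$ on class $y$. For a symmetric matrix, let $\mathcal N(M)=\min_t\|M-tI\|_*$, using the nuclear norm. This is a seminorm. In even dimension it is the sum of the upper half of the eigenvalues minus the sum of the lower half.

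For $t\in[0,1]$, the matrix $B-tI$ differs from its compression to the $v$ coordinates by at most $2k$ in nuclear norm. Hence
$$\tfrac12\mathcal N(B_+')+\tfrac12\mathcal N(B_-')\ge\sigma(f)d-2k .$$
Choose $Q_+$ to diagonalize $B_+'$ in increasing order, and $Q_-$ to diagonalize $B_-'$ in decreasing order. Put $J=\operatorname{diag}(I_{n/2},-I_{n/2})$, $t=\sigma(f)/4$ and $\tau=t/\sqrt n$. The encoder $w=(I+y\tau J)^{1/2}Q_yv$ satisfies
$$\mathcal A(w)=\mathcal A(v)-\tfrac\tau2\big(\mathcal N(B_+')+\mathcal N(B_-')\big)\le\mathcal A(f)-t\sigma(f)\sqrt d+2k .$$

**The mixture hardly changes.** Let $\nu$ be the equal mixture of $N(0,I\pm\tau J)$. A Gaussian integral gives
$$\int\Big(\frac{d\nu}{d\gamma}\Big)^2d\gamma=\tfrac12(1-\tau^2)^{-n/2}+\tfrac12(1+\tau^2)^{-n/2}=(1-\tau^4)^{-n/4}\cosh\Big(\frac n2\operatorname{artanh}\tau^2\Big).$$
Since $\tau^2\le1/32$ and $\log\cosh x\le x^2/2$, the logarithm of this quantity is at most $t^4/2$. So $W_2(\nu,\gamma)\le t^2$. By the first step, the law of $w$ is within $\Delta=2\sqrt H+t^2<3$ of $N(0,I_n)$.

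Transport $w$ to $N(0,I_n)$. The pair $(w,Pu)$ has a density, so conditional quantile transforms turn $Pu$ into $k$ standard Gaussian coordinates independent of $w$. Appending them costs at most $k$ and gives a Gaussian encoder. By (3), $\mathcal A(w)\le d$ and $\varepsilon$-optimality,
$$t\sigma(f)\sqrt d\le2\sqrt d\,(2\sqrt H+t^2)+9+3k+\varepsilon .$$
Substitute $t=\sigma(f)/4$, and account for the possible increase in $k$. ∎

### B.5 Proof of Theorem 4

Write $D_1<D_2$ for the disagreements of the two classes. The constants $c,C>0$ depend only on these numbers. The notation $o(1)$ refers to $\Gamma\to\infty$, uniformly in the admissible $(\lambda,b)$, with $d$ taken large afterwards.

Put $w=f/\sqrt d$, and let $\mu$ be its law. Put $\Lambda=\lambda(b-1)$, $\beta=b/(b-1)$ and $\gamma'=N(0,I/d)$. The assumption on $\lambda$ gives $\Lambda\to\infty$ and $\Lambda(\beta-1)^2=o(1)$. Averaging over the batch shows that, up to an additive constant, (1) equals
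$$J(w)=\mathcal A(w)+\Lambda\|\mu-\beta\gamma'\|^2,\qquad\|\nu\|^2=\mathbb E_\theta\iint e^{-\theta|w-w'|^2/2}\,d\nu\,d\nu .$$
Here $\theta=da_1^2$ for a uniform unit vector $a$. For large $d$, the density of $\theta$ is bounded below on $[1,4]$. Expanding $e^{\theta\langle w,w'\rangle}$ gives
$$\|\nu\|^2=\sum_{i\ge0}\mathbb E_\theta\,\frac{\theta^i}{i!}\,\Big|\int e^{-\theta|w|^2/2}\,w^{\otimes i}\,d\nu\Big|^2.\tag{9}$$

**The best pair of spheres has distinct radii close to one.** Let $j_d(x)=\mathbb E\cos\sqrt{\theta x}$. The encoder $f=\sqrt{t_y}\,z$ has $J$ equal to
$$G_d(t_1,t_2)=\tfrac12\sum_yD_yt_y+\Lambda\,\mathbb E\,\psi_d(\xi)^2,\qquad\psi_d(\xi)=\tfrac12\sum_yj_d(\xi^2t_y)-\beta e^{-\xi^2/2}.$$
Each derivative of $\cos\sqrt x$ is bounded on $[0,\infty)$, and each moment of $\theta$ is bounded in $d$. So each derivative of $j_d$ is uniformly bounded, and $j_d\to j_\infty(x)=e^{-x/2}$ locally uniformly with all derivatives.

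Minimizers of $G_d$ exist and are bounded in $d$, and their limit points minimize $G_\infty$. It suffices to argue along any subsequence on which they converge. Let $(t_1,t_2)$ be the limit, and put $M_0^2=\mathbb E\psi_\infty^2$.

Comparison with $(1,1)$ gives $G_\infty(t_1,t_2)\le\frac12(D_1+D_2)+o(1)$. Hence the $t_y$ are bounded and $M_0=o(1)$. By compactness and uniqueness of Laplace transforms, $t_y=1+o(1)$. The same comparison now gives $\Lambda M_0^2=o(1)$.

Define the potentials $p_d(t)=\mathbb E[j_d(\xi^2t)\psi_d(\xi)]$, each at the corresponding minimizer. They converge in $C^2$ on compact sets to
$$p(t)=\tfrac12\sum_y(1+t+t_y)^{-1/2}-\beta(2+t)^{-1/2}.$$
Stationarity reads $2\Lambda p'(t_y)=-D_y$. Exchanging the radii shows that $\delta=t_1-t_2\ge0$. Cauchy–Schwarz gives $|p''|\le CM_0$, so $D_2-D_1\le C\Lambda M_0\delta$. Therefore
$$\Lambda\delta^2\to\infty .\tag{10}$$

**Each class is confined to its sphere.** Put $x=1/(2+t)$ and $Z_y=(1+(t_y-1)x)^{-1}$. Then
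$$p'=-\tfrac12x^{3/2}\Big(\tfrac12\sum_yZ_y^{3/2}-\beta\Big),\qquad p''=\tfrac34x^{5/2}\Big(\tfrac12\sum_yZ_y^{5/2}-\beta\Big).$$
The first bracket is convex in $x$ and negative at $x=0$. So $\{t\ge0:p'(t)\le0\}$ is an interval $[0,t_0]$, with $t_1,t_2<t_0$.

On this interval, for $t\le3$, strong convexity of $v\mapsto v^{5/3}$ near one gives
$$\tfrac12\sum_yZ_y^{5/2}\ge\beta^{5/3}+c\delta^2\ge\beta+c\delta^2 .$$
By (10), $2\Lambda p''\ge1$ there. Since $2\Lambda p'(t_y)>-1$, it follows that $t_0<3$. Thus $D_yt+2\Lambda p(t)$ has second derivative at least one on $[0,t_0]$, and first derivative at least $D_y$ beyond $t_0$.

From now on, $t_y$ denotes the minimizer at a large finite $d$, for which (10) still holds. Put $U_y(t)=D_yt+2\Lambda p_d(t)$, so that $U_y'(t_y)=0$. On any fixed compact interval the two derivative bounds hold for $U_y$ up to a factor of two. For large $t$ we use $|p_d|\le3$ instead. Together these give, for all $t\ge0$,
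$$U_y(t)-U_y(t_y)\ge c\min\big(|t-t_y|^2,|t-t_y|\big)\ge c\,(\sqrt t-\sqrt{t_y})^2.\tag{11}$$

**A competitor can gain only through its class means.** Let $w^*=\sqrt{t_y/d}\,z$ have law $\mu^*$, and suppose $J(w)\le J(w^*)$. Let $\bar w_y$ be the class means of $w$, and let $h$ be its non-affine part as in (4). Put
$$X=\mathbb E(|w|-\sqrt{t_y})^2,\qquad M=\|\mu-\mu^*\|,\qquad Y=|\bar w_1|^2+|\bar w_2|^2 .$$
Expanding the square gives
$$\|\mu-\beta\gamma'\|^2=\|\mu^*-\beta\gamma'\|^2+2\int p_d(|w|^2)\,d(\mu-\mu^*)+M^2 .$$
Combining this with (4) and (11), we get
$$g\,\mathbb E|h|^2+cX+\Lambda M^2\le Y.\tag{12}$$

**No direction carries much of the second moment.** Since $J(w^*)\le2$, both $\mu$ and $\mu^*$ are within $\sqrt{2/\Lambda}$ of $\beta\gamma'$. So $M=o(1)$.

Consider the average of $(e^{-\theta|w|^2/2}-e^{-\theta/2})^2$ over $\theta\in[1,2]$. By the term $i=0$ of (9), its integrals under $\mu$ and $\mu^*$ differ by at most $CM$. The integral under $\mu^*$ is $o(1)$, and the function is at least $c$ when $|w|>2$. Hence $\pi:=\mathbb P(|w|>2)=o(1)$.

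The term $i=2$ of (9) and rotation invariance of $\mu^*$ give
$$\big\|\mathbb E[ww^\top;|w|\le2]\big\|_{\rm op}\le C(M+1/d).$$
Also $\mathbb E[|w|^2;|w|>2]\le CX$. Split each class mean at $|w|=2$ and apply Cauchy–Schwarz to obtain $Y\le C(M+1/d+\pi X)$. Inserting this in (12) and absorbing $\pi X$ yields $X+\Lambda M^2\le C(M+1/d)$. For $d\ge\Lambda$, it follows that $M,X\le C/\Lambda$. Therefore
$$\|\mathbb E\,ww^\top\|_{\rm op}\le C/\Lambda.\tag{13}$$

**The coupling of magnitude and direction rules out class means.** The term $i=1$ of (9) penalizes the vector
$$\mathbb E\big[e^{-\theta|w|^2/2}w\big]=\tfrac12\sum_ye^{-\theta t_y/2}\,\bar w_y+\mathbb E\big[(e^{-\theta|w|^2/2}-e^{-\theta t_y/2})\,w\big],$$
whose counterpart under $\mu^*$ is zero. For $\theta\in[1,2]$, Cauchy–Schwarz and (13) bound the squared norm of the last term by $CX/\Lambda$.

Because the radii differ, the two class means cannot cancel for every $\theta$. Indeed,
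$$\int_1^2|\bar w_1+e^{\theta\delta/2}\bar w_2|^2\,d\theta\ge|\bar w_2|^2\operatorname{Var}_{\theta\sim U[1,2]}(e^{\theta\delta/2})\ge c\delta^2|\bar w_2|^2,$$
and likewise with the classes exchanged. So $\delta^2Y\le C(M^2+X/\Lambda)$. By (10), this says $Y\le o(1)(X+\Lambda M^2)$.

For large $\Gamma$, (12) now forces $X=M=Y=0$ and $h=0$. On each class, $f$ is thus a linear map with constant norm $\sqrt{t_yd}$ on the sphere. So $f=\rho_yQ_yz$ with $\rho_y=\sqrt{t_y}$. All such encoders have loss $J(w^*)$, so they are exactly the minimizers.

**Half-spaces barely distinguish the spheres.** A half-space has probability $\mathbb P(z_1>a/\rho_y)$ under class $y$, for some $a$. For $d\ge3$ the density of $z_1$ is symmetric and unimodal. So the two probabilities differ by at most $\frac12(1-\rho_2/\rho_1)$. Hence $\operatorname{acc}(f)\le\frac12+\frac14(1-\rho_2/\rho_1)\le\frac12+\eta$. ∎

### B.6 Proof of Theorem 5

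Here $o(1)$ refers to $d\to\infty$. Put $w=f/\sqrt d$, let $m$ be its mean over views, and let $D_y=(1-1/V)(1-r_y)$. The finitely many magnitude quantiles, divided by $\sqrt d$, tend to one. The inner product quantiles tend to zero. So, uniformly over encoders of bounded loss, (2) is within $o(1)$ of
$$J_0(w)=\mathcal A(w)+\eta_\rho\,\mathbb E(|w|-1)^2+\frac{\lambda_{\hat u}}{K^2}\sum_{y,y'}\langle S_y,S_{y'}\rangle,\qquad S_y=\mathbb E_y\,\hat m\hat m^\top .$$

**Two numbers per class bound the loss from below.** Write the class mean as $\bar w_y=|\bar w_y|\,v_y$, with $v_y$ a unit vector. Put $t_y=\mathbb E_y|w|^2$ and $c_y=v_y^\top S_yv_y\in[0,1]$. Since $\mathbb E_y|m|^2=t_y-\mathcal A_y$, Cauchy–Schwarz gives
$$\Delta_y:=c_y(t_y-\mathcal A_y)-|\bar w_y|^2\ge0 .$$
Substitute this in (4) and solve for $\mathcal A_y$:
$$\mathcal A_y\ge\frac{D_yt_y(1-c_y)}{1-D_yc_y}+D_y\Delta_y+g\,\mathbb E_y|h_y|^2-o(1).$$
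We also have $\|S_y\|_F^2\ge c_y^2$ and $\mathbb E_y(|w|-1)^2=(\sqrt{t_y}-1)^2+2(\sqrt{t_y}-\mathbb E_y|w|)$. Define
$$F_y(t,c)=\frac{D_yt(1-c)}{1-D_yc}+\eta_\rho(\sqrt t-1)^2+\frac{\lambda_{\hat u}}Kc^2 .$$
Up to $o(1)$, the loss $J_0$ is then at least $K^{-1}\sum_yF_y(t_y,c_y)$ plus fixed positive multiples of the nonnegative quantities
$$\Delta_y,\qquad\mathbb E_y|h_y|^2,\qquad\sqrt{t_y}-\mathbb E_y|w|,\qquad\langle S_y,S_{y'}\rangle\quad(y\ne y').\tag{14}$$

Every minimizer of $F_y$ on $[0,\infty)\times[0,1]$ has $t>0$, because the slope in $t$ is $-\infty$ at zero. It also has $c>0$, because $\partial_cF_y(t,0)=-D_y(1-D_y)t<0$.

**The bound is attained in the limit.** Let $(t,c)$ minimize $F_y$, and put $\tau=t(1-c)/(1-D_yc)\le t$. Give class $y$ its own block of $n+1$ coordinates, and set
$$w=\big(\sqrt{t-\tau},\ \sqrt{\tau/n}\,z_1,\ \dots,\ \sqrt{\tau/n}\,z_n\big).$$
Let $d\to\infty$ and then $n\to\infty$. In both models, the first $n$ coordinates of the views converge, with their moments, to the Gaussian model with correlation $r_y$. So $\mathcal A_y\to D_y\tau$. By the law of large numbers, $|w|^2\to t$ and $|m|^2\to t-D_y\tau$.

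For independent images, $\langle\hat m,\hat m'\rangle$ tends to $(t-\tau)/(t-D_y\tau)=c$ within class $y$, and is zero across classes. Hence the infimum of (2) tends to $K^{-1}\sum_y\min F_y$.

**Near-minimizers are linearly separable.** For the encoders $f_d$, all quantities in (14) therefore tend to zero, and $(t_y,c_y)$ approaches the compact set of minimizers of $F_y$. Since $\mathcal A_y\le(1-1/V)t_y$, we get $|\bar w_y|^2\ge c_yt_y/V-o(1)$, which is bounded below. For $y\ne y'$, Cauchy–Schwarz gives
$$|\langle\bar w_y,\bar w_{y'}\rangle|\le\big(t_yt_{y'}\langle S_y,S_{y'}\rangle\big)^{1/2}\to0 .$$

It remains to control the fluctuations within a class. By (14), the variance of $|\bar w_y+M_yz|$ tends to zero. Its moments are bounded, because $|\bar w_y|^2+\|M_y\|_F^2\le t_y$. So the variance of its square also tends to zero. The odd and even parts of that square are uncorrelated, and in both models
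$$\operatorname{Var}|M_yz|^2\ge\|M_y\|_{\rm op}^4-O(1/d).$$
Hence $\|M_y\|_{\rm op}\to0$. Within each class, the variance of $\langle v,w\rangle$ then tends to zero uniformly over unit vectors $v$. The probe $\arg\max_y\langle v_y,w\rangle$ has accuracy tending to one. ∎
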